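# The Exact Minimax Risk of Semi-Parametric Torus-to-Torus Regression: A Logarithmic Barrier and an Adaptive Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines how accurately the torus-to-torus regression model of Biswas and Banerjee can be fitted by any method. We assume random predictors with a continuous positive density, angular errors with a positive Lipschitz density and zero mean direction, and a loss of quadratic type. The interaction parameter lies in a known interval whose length is at most polynomial in the sample size $n$. Although the link has only seven real parameters, the minimax risk is not of order $1/n$. It equals $(\Gamma+o(1))\log n/n$, and we identify $\Gamma$. For a fixed interval, independent and identically distributed error components, and the same additive loss in both angles, $\Gamma=3W/J$. Here $W$ depends only on the loss, and $J$ is a Fisher information of order one half. Dependence between the errors can produce a second regime. One estimator attains $\Gamma$ without knowing the error density, the predictor density or the loss. The exact risk of the classical circular-circular Möbius model follows as a corollary.

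## 1 Introduction

A pair of directions, such as those of wind and waves at a coastal site, is a point on a torus. Biswas and Banerjee (2025) regress one such pair on another through the link

$$
(z,w)\mapsto\left(\beta_0\frac{z^\eta+w\beta_1}{w+\overline{\beta_1}z^\eta},\ \gamma_0\frac{w+z^\eta\gamma_1}{z^\eta+\overline{\gamma_1}w}\right),\tag{1.1}
$$

where $|\beta_0|=|\gamma_0|=1$, $|\beta_1|\ne1$, $|\gamma_1|\neq1$ and $\eta\in\mathbb R\setminus\{0,1\}$. They leave the error distribution unspecified, prove identifiability, and fit the link by minimizing a geometric loss. Accuracy is assessed through simulations and cyclone data.

**Challenges with the Möbius link:** When $|\beta_1|$ is close to one, the first component of (1.1) is nearly constant outside a thin strip of predictors. Across that strip it makes one full turn. The strip has to be found before it can be fitted, and the usual local theory of parametric models does not account for this search.

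**Motivation:** Each response has its own strip, but the two strips share the slope $\eta$. Finding one therefore helps to find the other. When the errors are dependent, two overlapping strips can also conceal each other. We show that these two effects determine how far any fitting method can be improved.

**Our Contributions:** Under assumptions (A1)–(A4) of Section 4, we obtain the following.

- Every estimator has worst-case risk at least $(\Gamma-o(1))\log n/n$, even if the error density is known. The constant $\Gamma$ is given in Theorem 1.
- A semi-parametric estimator attains this bound, so ignorance of the error density costs nothing at first order.
- The constant is evaluated for von Mises and wrapped Cauchy errors, for the square-angle loss on the curved torus, and for a dependent von Mises cosine model.
- A restriction on $\eta$ is necessary: without one, no estimator is uniformly consistent.

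The paper is organized as follows. Section 2 describes the geometry of the link, and Section 3 reviews earlier work. Section 4 states the main theorem and proves the lower bound. Section 5 constructs the estimator and proves the upper bound. Section 6 gives examples, and Section 7 concludes.

## 2 Geometry of the Möbius Link

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|\cdot|$ denote distance to zero on $\mathbb T$ or $\mathbb T^2$. Write $(z,w)=(e^{ix},e^{iy})$ with $x\in[0,2\pi)$, and put $t_\eta=\eta x-y\in\mathbb T$. The norm $\|\cdot\|$ is the $L^2$ norm under the uniform law of $(x,y)$. Under that law $t_\eta$ is uniform. The letters $c,C$ denote positive constants that may change from line to line.

Following Downs and Mardia (2002), we use the tangent form

$$
B_\omega(t)=2\arctan\{\omega\cot(t/2)\},\qquad -1\le\omega\le1 .
$$

For $\omega<1$ and $\beta=(1+\omega)/(1-\omega)$,

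$$
e^{iB_\omega(t)}=\frac{\beta-e^{it}}{1-\beta e^{it}}.\tag{2.1}
$$

Since $B_\omega(-t)=B_{-\omega}(t)=-B_\omega(t)$, the two angles of (1.1) are

$$
g_j=a_j+B_{\omega_j}(t_\eta-\xi_j),\qquad j=1,2,\tag{2.2}
$$

with $a_j,\xi_j\in\mathbb T$, $\omega_1=(|\beta_1|-1)/(|\beta_1|+1)$ and $\omega_2=(1-|\gamma_1|)/(1+|\gamma_1|)$. We call $\eta$ the *slope*, $\xi_j$ the *centre* and $\omega_j$ the *width*.

A *scalar link* is a function $\psi=a+B_\omega(t_\eta-\xi)$. By (2.1), the variance of $e^{i\psi}$ under the uniform law is

$$
\delta(\psi)=\frac{4|\omega|}{(1+|\omega|)^2}\in[\,|\omega|,4|\omega|\,].
$$

In particular, $|\sqrt{\delta(\psi)}-\sqrt{\delta(\psi')}|\le\|\psi-\psi'\|$. We also use the following bound, obtained by counting periods:

$$
\operatorname{Leb}\{x\in[0,2\pi):|kx-\xi|\le s\}\le2s(1+1/|k|),\qquad k\in\mathbb R\setminus\{0\}.\tag{2.3}
$$

**Lemma 1.** *We have $|B_\omega(t)|\le\min(\pi,4|\omega|/|t|)$, and*

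$$
\|B_\omega(t_\eta-\xi)-B_{\omega'}(t_{\eta'}-\xi')\|^2\le C(|\omega-\omega'|+|\xi-\xi'|+|\eta-\eta'|).
$$

*Proof.* The first bound follows from $|\arctan s|\le|s|$. It gives $\|B_\omega(t_\eta)\|^2\le C|\omega|$. If $\omega,\omega'$ have the same sign, the subtraction formula for $\arctan$ gives $|B_\omega-B_{\omega'}|\le|B_{\omega-\omega'}|$. Otherwise, pass through $B_0=0$.

For fixed $x$, changing $(\eta,\xi)$ shifts $y$ by at most $2\pi|\eta-\eta'|+|\xi-\xi'|$. As $B_\omega$ has total variation at most $2\pi$, a shift by $s$ moves it by at most $2\pi|s|$ in $L^1(\mathbb T)$. Finally, $|\cdot|^2\le\pi|\cdot|$ on $\mathbb T$. ∎

**Lemma 2.** *There are absolute constants $c_0,C>0$ with the following property. Let $\psi$ be a scalar link, and let $0<s'\le s\le c_0\sqrt{\delta(\psi)}$. An $s'$-separated set of scalar links within distance $s$ of $\psi$ has at most $C(s/s')^7$ elements.*

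*Proof.* Write $\delta=\delta(\psi)$. Changing signs if necessary, assume $\omega<0$. With $\zeta=e^{-iy}$, Equation (2.1) gives

$$
e^{i\psi}=\chi+\zeta F,\qquad F=\frac{\mu}{1-\nu\zeta},\qquad(\mu,\nu)=e^{i\eta x}(\mu_0,\nu_0),
$$

where $\chi=\beta e^{ia}$, $\mu_0=-\delta e^{i(a-\xi)}$, $\nu_0=\beta e^{-i\xi}$ and $\delta=1-\beta^2$.

Let $\|\psi'-\psi\|\le s$. If $\omega'\ge0$, then $e^{i\psi'}$ contains no positive power of $\zeta$, so its distance from $e^{i\psi}$ is at least $\sqrt\delta>s$. Hence $\omega'<0$, and $\psi'$ has a representation of the same form, with $|\chi-\chi'|\le s$.

For fixed $x$, let $d(x)=\|F-F'\|_\circ$, where $\|\cdot\|_\circ$ is the $L^2$ norm in $\zeta$. By Markov's inequality, $d(x)\le2s$ on a set $A$ containing three quarters of $[0,2\pi)$. The inner product of $(1-\nu\zeta)^{-1}$ and $(1-\nu'\zeta)^{-1}$ is $(1-\nu\overline{\nu'})^{-1}$. Computing the distance from $F$ to the complex line through $F'$ therefore gives

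$$
d(x)\ge\sqrt\delta\,\frac{|\nu-\nu'|}{|1-\nu\overline{\nu'}|}\ge\sqrt\delta\,\frac{|\nu-\nu'|}{\delta+|\nu-\nu'|}.
$$

For small $c_0$ and $x\in A$, it follows that $|\nu-\nu'|\le4s\sqrt\delta$ and $\delta/4\le1-|\nu'|\le2\delta$.

For any $v$ in the disc $|v|\le1-\delta/4$,

$$
\|(1-v\zeta)^{-1}\|_\circ\le C\delta^{-1/2},\qquad\|(1-v\zeta)^{-2}\|_\circ\le C\delta^{-3/2}.\tag{2.4}
$$

Thus, on $A$, replacing $\nu$ by $\nu'$ moves $F$ by at most $Cs$. Consequently $|\mu-\mu'|\le Cs\sqrt{1-|\nu'|^2}\le Cs\sqrt\delta$ on $A$.

Since $|\mu_0|+|\nu_0|\ge1$, the angle $(\eta-\eta')x$ stays within $Cs\sqrt\delta$ of a fixed angle on $A$. For small $c_0$, Equation (2.3) forces $|\eta-\eta'|\le Cs\sqrt\delta$. The same bound follows for $|\mu_0-\mu_0'|$ and $|\nu_0-\nu_0'|$.

The vectors $(\chi',\mu_0'/\sqrt\delta,\nu_0'/\sqrt\delta,\eta'/\sqrt\delta)\in\mathbb R^7$ therefore lie in a ball of radius $Cs$. By (2.4) and $|\mu_0'|\le4\delta$, the distance between two of these links is at most $C$ times the distance between their vectors. A volume count completes the proof. ∎

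## 3 Möbius Regression and Minimax Bounds in the Literature

**Circular regression:** Downs and Mardia (2002) and Kato, Shimizu and Shieh (2008) developed Möbius regression with parametric errors. Nguyen, Pham Ngoc and Rivoirard (2023) obtained nonparametric minimax bounds for circular responses over smoothness classes. We know of no published minimax risk for a Möbius link, on the circle or on the torus.

**Small and thin signals:** The closest earlier phenomenon is the rate $\log n/n$ found by Brunel (2013) for estimating a polytope from noisy data. That result concerns indicator functions and determines the order of the risk. Arias-Castro, Donoho and Huo (2005) found detection thresholds for thin geometric objects in Gaussian noise. Hiding a signal just below its detection threshold is a classical way to obtain sharp lower bounds (Donoho, Johnstone, Hoch and Stern, 1992), and we use it here. Our estimator borrows code-length penalties from Barron and Cover (1991) and sample splitting from Bickel (1982).

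**Fractional Fisher information:** The functional $J$ below is known as the entropy dissipation of a fractional heat equation; see Granero-Belinchón (2016), Salem (2019), and Merz and Zacher (2026). Here it appears as a minimax constant.

## 4 The Regression Model and Its Minimax Risk

### 4.1 The Regression Model

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i=(x_i,y_i)$ and $Y_i=g(X_i)+\epsilon_i\in\mathbb T^2$. The assumptions are as follows.

- **(A1)** The $X_i$ are i.i.d. with a density $p$ that is continuous and positive on the torus.
- **(A2)** The errors are i.i.d., independent of the predictors, with a positive Lipschitz density $f$ on $\mathbb T^2$. They have zero mean direction: $A_j=Ee^{i\epsilon_{1j}}$ is real and positive for $j=1,2$.
- **(A3)** The loss $\ell$ on $\mathbb T^2$ satisfies $\ell(0)=0$, $\ell(\Delta)\ge c|\Delta|^2$ and $|\ell(\Delta)-\ell(\Delta')|\le C(|\Delta|+|\Delta'|)|\Delta-\Delta'|$.
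- **(A4)** The slope lies in a known compact interval $H_n$. The quantity $V=1+n\operatorname{length}(H_n)$ satisfies $\log V/\log n\to\sigma\in[0,\infty)$.

A known slope has $\sigma=0$, and a fixed interval of positive length has $\sigma=1$. From now on, constants may depend on $f$, $p$, $\ell$ and $\sigma$, but not on $g$.

Let $\mathcal G_n$ consist of the links (2.2) with $\eta\in H_n$ and $\omega_1,\omega_2\in[-1,1]$. Put $\mathcal L(b)=\int\ell(b)\,p$ for a $\mathbb T^2$-valued function $b$. The minimax risk is

$$
\mathcal R_n=\inf_{\hat g}\sup_{g\in\mathcal G_n}E_g\,\mathcal L(g-\hat g).
$$

Estimators may be randomized and need not belong to $\mathcal G_n$. For fixed $n$, the risk of any estimator is continuous in $g$. Hence, when $H_n$ has positive length, removing the parameter values excluded in (1.1) does not change the supremum.

By (A3), $\mathcal L(b)\asymp\|b\|^2$ and

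$$
|\mathcal L(b)-\mathcal L(b')|\le C(\|b\|+\|b'\|)\|b-b'\|.\tag{4.1}
$$

Let $P_b$ be the law of the sample with an arbitrary regression function $b$. Define

$$
K(\Delta)=\int f(\varphi)\log\frac{f(\varphi)}{f(\varphi+\Delta)}\,d\varphi,\qquad
\mathcal K(b)=\int K(b)\,p,\qquad
\Lambda(b)=\sum_i\log\frac{f(Y_i-b(X_i))}{f(Y_i)}.
$$

The function $\Lambda$ is additive over disjoint supports. Under $P_b$, the difference $\Lambda(b)-\Lambda(b')$ has mean $n\mathcal K(b-b')$, and its $i$th term is at most $C|b(X_i)-b'(X_i)|$ in absolute value.

**Lemma 3.**

*(a) The function $K$ satisfies (A3).*

*(b) $E_{b'}(dP_b/dP_{b'})^2\le\exp(Cn\|b-b'\|^2)$.*

*(c) $E_be^{\Lambda(b')}\le[1+C\Pr\{b(X)\neq0,\ b'(X)\ne0\}]^n$.*

*Proof.* (a) We have $\|f(\cdot-\Delta)-f\|_1\ge A_j|e^{i\Delta_j}-1|$, so Pinsker's inequality gives $K(\Delta)\ge c|\Delta|^2$. Moreover,

$$
\nabla K(\Delta)=-\int\{f(\varphi-\Delta)-f(\varphi)\}\nabla\log f(\varphi)\,d\varphi=O(|\Delta|).
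$$

(b) Use $\int f(\varphi-\Delta)^2/f(\varphi)\,d\varphi\le1+C|\Delta|^2$.

(c) The integral $\int f(\varphi-\Delta)f(\varphi-\Delta')/f(\varphi)\,d\varphi$ is bounded, and it equals one if $\Delta=0$ or $\Delta'=0$. ∎

### 4.2 The Minimax Constant

Let $T_v(s)=2\arctan(v/s)$. For $(v_1,v_2)\neq(0,0)$ and $s_0\in\mathbb R$, define the loss per unit of information

$$
\lambda(v_1,v_2,s_0)=\frac{\int_{\mathbb R}\ell\big(T_{v_1}(s),T_{v_2}(s-s_0)\big)\,ds}{\int_{\mathbb R}K\big(T_{v_1}(s),T_{v_2}(s-s_0)\big)\,ds}.
$$

This ratio is bounded, and it is unchanged when all three arguments are multiplied by a nonzero number. Put

$$
\lambda_1=\lambda(1,0,0),\qquad\lambda_2=\lambda(0,1,0),\qquad\lambda_*=\sup\lambda .
$$

The substitution $s=\cot(\Delta/2)$ gives $\lambda_j=W_j/J_j$, where, with $\mathbf e_j$ the $j$th coordinate vector,

$$
W_j=\frac1{2\pi}\int_0^{2\pi}\frac{\ell(\Delta\mathbf e_j)}{1-\cos\Delta}\,d\Delta,\qquad
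J_j=\frac1{2\pi}\int_0^{2\pi}\frac{K(\Delta\mathbf e_j)}{1-\cos\Delta}\,d\Delta.\tag{4.2}
$$

The kernel in (4.2) is that of the half Laplacian on the circle. For smooth $f$, therefore, $J_j=\int f\,(-\partial_j^2)^{1/2}\log f$. The ordinary Fisher information is the same expression with exponent one.

**Theorem 1.** *Under (A1)–(A4),*

$$
\mathcal R_n=(\Gamma+o(1))\frac{\log n}{n},\qquad
\Gamma=\max\big\{\lambda_1+\lambda_2+\sigma\max(\lambda_1,\lambda_2),\ (1+\sigma)\lambda_*\big\}.
$$

*The lower bound holds for estimators that know $f$, $p$ and $\ell$. The upper bound is attained by a $\mathcal G_n$-valued estimator whose construction depends only on $n$ and $H_n$.*

The first term of $\Gamma$ comes from two separate strips, which pay for their common slope only once. The second comes from two overlapping strips.

### 4.3 Thin Turns

Set

$$
L=\log n,\qquad\tau=L^5/n,\qquad\rho=L^{13}/n,
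$$

and take $n$ large. A *turn* is a function

$$
B_\omega(t_\eta-\xi)\,1\{|t_\eta-\xi|\le\tau\}\,\mathbf e_j,\qquad0<|\omega|\le3L^2/n.
$$

A *pattern* is zero, a single turn, or a sum of two turns with the same slope in different coordinates.

The *strip* with parameters $(\eta,\xi)$ is $S(\eta,\xi)=\{|t_\eta-\xi|\le2\tau\}$. The distance between two strips, or between two turns, is $|\eta-\eta'|+|\xi-\xi'|$. Let $q_\eta$ be the density of $t_\eta(X)$.

**Lemma 4.** *The following statements hold uniformly in the parameters.*

*(a) Removing the truncation changes a pattern by $O(1/(nL))$ in squared norm.*

*(b) A strip has probability $O(\tau)$. Two strips are disjoint if $|\xi-\xi'|>7|\eta-\eta'|+4\tau$. Two strips at distance at least $\rho$ intersect in probability $O(1/(nL^3))$.*

*(c) Let $b$ be a nonzero pattern with $|\xi_1-\xi_2|\le20\rho$, where an absent turn is given width zero and the centre of the other turn. For $F=\ell$ and $F=K$,*

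$$
\int F(b)\,p=(q_\eta(\xi_1)+o(1))\int_{\mathbb R}F\big(T_{2\omega_1}(s),T_{2\omega_2}(s-\xi_2+\xi_1)\big)\,ds.
$$

*In particular, $\mathcal L(b)\le(\lambda_*+o(1))\mathcal K(b)$. For a single turn in coordinate $j$, $\mathcal L(b)=(\lambda_j+o(1))\mathcal K(b)$.*

*Proof.* (a) By Lemma 1, the discarded tail has squared norm at most $C\omega^2/\tau$.

(b) For fixed $x$, a strip is an arc of length $4\tau$. Two such arcs can meet only if $|(\eta-\eta')x-(\xi-\xi')|\le4\tau$, which gives the disjointness statement. Now let the distance be at least $\rho$. If $|\eta-\eta'|<\rho/10$, the strips are disjoint. Otherwise (2.3) bounds the probability of the intersection by $C\tau^2/\rho$.

(c) The densities $q_\eta(t)=\int_0^{2\pi}p(x,\eta x-t)\,dx$ are equicontinuous, and they are bounded above and below uniformly in $\eta$. So $q_\eta$ may be replaced by $q_\eta(\xi_1)$ on the support of $b$.

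Since $|\cot(t/2)-2/t|\le|t|$ near zero, the squared $L^2(\mathbb R)$ distance between $B_\omega1_{[-\tau,\tau]}$ and $T_{2\omega}$ is $O(\omega^2/\tau)=o(|\omega|)$. The integral on the right is of exact order $|\omega_1|+|\omega_2|$. The claim follows from (A3) for $F$ and the Cauchy–Schwarz inequality. ∎

### 4.4 The Lower Bound

*Proof of the lower bound in Theorem 1.* Fix an estimator $\hat g$ and a number $\alpha\in(0,1)$.

**The priors.** Take a maximal $\rho$-separated set of slopes in $H_n$. Let $\mathcal S$ consist of the strips with these slopes and centres in $\rho\mathbb Z\cap[0,1]$. For each of these slopes, let $\mathcal S_\eta$ consist of the strips with slope $\eta$ and centres in $\rho\mathbb Z\cap[2,3]$. Then

$$
|\mathcal S|=n^{1+\sigma+o(1)},\qquad|\mathcal S_\eta|=n^{1+o(1)},
$$

and all these strips are at mutual distance at least $\rho$.

Fix a shape $(v_1,v_2,s_0)$. For $S=S(\eta,\xi)\in\mathcal S$, let $b^S$ be the pattern with slope $\eta$, widths $hv_1/2$, $hv_2/2$ and centres $\xi$, $\xi+hs_0$. By Lemma 4(c), we can choose $h=h(S)\asymp L/n$ so that

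$$
n\mathcal K(b^S)=(1-\alpha+o(1))(1+\sigma)L .
$$

This pattern is supported in $S$. We use two priors.

- *Prior I.* The shape is arbitrary, $S$ is uniform on $\mathcal S$, and $b=b^S$.
- *Prior II.* The shape is a single turn in a coordinate with the larger $\lambda_j$. Draw $S$ uniformly from $\mathcal S$, and then $S'$ uniformly from the family $\mathcal S_\eta$ with the same slope. Put $b=b^S+b^{S'}$. Here $b^{S'}$ is a turn in the other coordinate, with the slope and centre of $S'$, and its width is chosen so that $n\mathcal K(b^{S'})=(1-\alpha+o(1))L$.

By Lemma 4(c), the ratio $n\mathcal L(b)/((1-\alpha)L)$ tends uniformly to

$$
(1+\sigma)\lambda(v_1,v_2,s_0)\quad\text{and}\quad\lambda_1+\lambda_2+\sigma\max(\lambda_1,\lambda_2)\tag{4.3}
$$

under Priors I and II, respectively. Under $P_b$, each of $\Lambda(b^S)$ and $\Lambda(b^{S'})$ has variance $O(L)$, so it is within $o(L)$ of its mean with probability tending to one.

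**An estimator covers few strips.** If $\|\hat g\|^2\le L^2/n$, let $\mathcal H$ be the list of strips above for which $\int_S|\hat g|\,p\ge1/n$. Otherwise let $\mathcal H$ be empty. With $k=|\mathcal H|$, the Cauchy–Schwarz inequality and Lemma 4(b) give

$$
\frac{k^2}{n^2}\le\Big(\int|\hat g|\sum_{S\in\mathcal H}1_S\,p\Big)^2\le C\,\frac{L^2}{n}\Big(k\tau+\frac{k^2}{nL^3}\Big).
$$

Hence $k\le CL^7$.

**The list misses the true strips.** We use the following observation. If $dQ/dP\le D$ with $Q$-probability $1-o(1)$, then $Q(A)\le o(1)+DP(A)$ for every event $A$.

Under Prior II, $dP_b/dP_{b^S}=e^{\Lambda(b^{S'})}\le n^{1-\alpha/2}$ with probability $1-o(1)$. Averaging over $S'$ gives

$$
\Pr(S'\in\mathcal H)\le o(1)+n^{1-\alpha/2}\,CL^7/|\mathcal S_\eta|\to0 .
$$

Next let $Q_S$ be the law of the sample given only $S$. Then $dQ_S/dP_0=e^{\Lambda(b^S)}M$, where $M=1$ under Prior I, and

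$$
M=|\mathcal S_\eta|^{-1}\sum_{S''\in\mathcal S_\eta}e^{\Lambda(b^{S''})}
$$

under Prior II. In the latter case, the term $S''=S'$ contributes at most one to $M$ with probability $1-o(1)$. The remaining terms together have mean at most one, by Lemma 3(c) and disjointness. Thus $M\le L$ with probability $1-o(1)$. Averaging over $S$ now gives, under either prior,

$$
\Pr(S\in\mathcal H)\le o(1)+n^{(1+\sigma)(1-\alpha/2)}\,CL^7/|\mathcal S|\to0 .
$$

**The loss.** Let $g\in\mathcal G_n$ be $b$ with the truncation removed. By Lemmas 4(a) and 3(b), the total variation distance between $P_g$ and $P_b$ tends to zero. So, under $P_g$ also, the list misses the true strips with probability $1-o(1)$ on average over the prior.

Consider this event. If $\|\hat g\|^2>L^2/n$, then $\mathcal L(g-\hat g)\ge cL^2/n$, because $\|g\|^2=O(L/n)$. Otherwise, integrate over the true strips only and use that $\ell$ is Lipschitz. This gives $\mathcal L(b-\hat g)\ge\mathcal L(b)-C/n$. By (4.1), replacing $b$ by $g$ on the left changes it by $O(\sqrt L/n)$.

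In both cases $\mathcal L(g-\hat g)\ge\mathcal L(b)-o(L/n)$. All the estimates are uniform in $\hat g$. Use (4.3), let $\alpha\downarrow0$, and take the supremum over shapes. ∎

The model (1.1) places no bound on $\eta$. The next statement shows that some restriction is needed.

**Proposition 1.** *Assume (A1)–(A3). If $\eta$ ranges over $\mathbb R\setminus\{0,1\}$, the minimax risk is at least a positive constant independent of $n$.*

*Proof.* Take $\beta_0=\gamma_0=1$, $\beta_1=\gamma_1=0$ and $\eta=2,\dots,M+1$. The links $(t_\eta,-t_\eta)$ have pairwise squared distance $2\pi^2/3$, and the pairwise Kullback–Leibler divergences of the samples are at most $Cn$. By Fano's inequality, the nearest link to any estimator is wrong with average probability at least $1-(Cn+\log2)/\log M$. Let $M\to\infty$. ∎

## 5 Estimation

### 5.1 The Proposed Estimator

Split the sample into blocks of sizes $m$, $m$ and $N=n-2m$, where $m=\lceil n/\sqrt L\,\rceil$. Ties are broken in any fixed way.

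**Step 1 (pilot).** Fix a maximal $n^{-1/2}$-separated set of scalar links with slope in $H_n$. By Lemma 1, it has at most $n^C$ elements. For $j=1,2$, let $\tilde\psi_j$ maximize $\sum_{i\le m}\cos(Y_{ij}-\psi(X_i))$ over this set.

If $\delta(\tilde\psi_j)>L^2/n$, call coordinate $j$ *wide* and put $\tilde g_j=\tilde\psi_j$. Otherwise call it *thin*, and let $\tilde g_j$ be the constant $\arg\sum_{i\le m}e^{iY_{ij}}$.

**Step 2 (error density).** Form the histogram density of the residuals $Y_i-\tilde g(X_i)$ of the second block, using $\lceil n^{1/8}\rceil^2$ equal squares. Let $\hat f$ be its maximum with $1/n$.

**Step 3 (search for turns).** Let $\mathcal D$ be the set of patterns with slope in $H_n\cap(\min H_n+\mathbb Z/n)$, centres in $2\pi\mathbb Z/n$ and widths in $\mathbb Z/n$. There are at most $V$ slopes, $n$ centres and $6L^2$ widths. With $u=L^{4/5}$, define

$$
\operatorname{pen}(b)=\begin{cases}0,&b=0,\\ \log(nV)+u,&b\text{ has one turn},\\ \log(nV)+\log(1+n|\xi_1-\xi_2|)+2u,&b\text{ has two turns}.\end{cases}
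$$

Let $\hat\Lambda$ be $\Lambda$ computed from the residuals $Y_i-\tilde g(X_i)$ of the third block, with $\hat f$ in place of $f$. Let $\hat b$ maximize $\hat\Lambda-\operatorname{pen}$ over $\mathcal D$.

**Step 4 (projection).** Let $\hat g$ be the point nearest to $\tilde g+\hat b$ in a fixed finite $n^{-1/2}$-net of $\mathcal G_n$. Then

$$
\|\hat g-g'\|\le2\|\tilde g+\hat b-g'\|+n^{-1/2}\qquad\text{for all }g'\in\mathcal G_n.\tag{5.1}
$$

### 5.2 Accuracy of the Pilot

**Lemma 5.** *The following hold uniformly in $g\in\mathcal G_n$.*

*(a) With probability $1-O(n^{-2})$, we have $\|\tilde g-g\|^2\le CL^2/n$ and $\|\log\hat f-\log f\|_\infty\le Cn^{-1/8}$.*

*(b) With probability $1-o(1/L)$, we have $\|g-\tilde g-b\|^2\le CL^{2/3}/n$. Here $b\in\mathcal D$ is zero in each wide coordinate. In each thin coordinate it is $g_j-a_j$, with its parameters rounded to the grid and then truncated.*

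*Proof.* Let $\psi^\circ$ be a point of the set in Step 1 within $n^{-1/2}$ of $g_j$. By (A2),

$$
E\cos(Y_{ij}-\psi(X_i))=A_j\int\cos(g_j-\psi)\,p .
$$

Suppose $\|\psi-g_j\|^2\ge C/n$ for a large $C$. Then $\cos(Y_{ij}-\psi^\circ(X_i))-\cos(Y_{ij}-\psi(X_i))$ is bounded, has mean at least $c\|\psi-g_j\|^2$, and has second moment at most $C\|\psi-g_j\|^2$. Bernstein's inequality gives

$$
\Pr(\tilde\psi_j=\psi)\le\exp(-cm\|\psi-g_j\|^2).\tag{5.2}
$$

By a union bound, $\|\tilde\psi_j-g_j\|^2\le L^{7/4}/n$ with probability $1-O(n^{-2})$. On this event, a wide coordinate has $\delta(g_j)\ge L^2/(2n)$, and a thin coordinate has $\delta(g_j)\le2L^2/n$.

Suppose that $\delta(g_j)\ge L^2/(2n)$. By Lemma 2, at most $L^C$ candidates lie within squared distance $L^{7/4}/n$ of $g_j$. Hence (5.2) gives $\|\tilde\psi_j-g_j\|^2\le L^{2/3}/n$, except with probability

$$
L^C\exp(-cL^{1/6})+O(n^{-2})=o(1/L).
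$$

Suppose that $\delta(g_j)\le2L^2/n$. By Lemma 1, $Ee^{iY_{ij}}=A_je^{ia_j}+O(L^3/n)$. Hoeffding's inequality shows that the sample mean direction is farther than $s\ge n^{-1/2}$ from $a_j$ with probability at most $4e^{-cms^2}$. Taking $s^2=L^2/n$ gives the first claim of (a). Taking $s^2=L^{2/3}/n$ gives (b), since rounding and truncation cost $O(1/n)$ by Lemmas 1 and 4(a).

Finally, condition on a first block for which $\|\tilde g-g\|^2\le CL^2/n$. The second-block residuals are i.i.d., with a density uniformly within $CL/\sqrt n$ of $f$. Each histogram cell has side $O(n^{-1/8})$ and expected count of order $n^{3/4}/\sqrt L$. By Bernstein's inequality, all counts have relative error at most $n^{-1/4}$, except with probability $O(n^{-2})$. This proves the second claim of (a). ∎

### 5.3 The Penalized Search

We first analyze Step 3 when the regression function is exactly a pattern and $f$ is known.

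**Lemma 6.** *Let $N$ observations be drawn from $P_b$, where $b\in\mathcal D$. The following holds with probability at least $1-L^Ce^{-u}$. For every $\hat b\in\mathcal D$ that maximizes $\Lambda-\operatorname{pen}$ to within $2$, there is a pattern $b^\circ$, obtained by deleting none, one or both turns of $b$, such that*

$$
\|\hat b-b^\circ\|^2=o(L/n),\qquad\mathcal L(b-b^\circ)\le(\Gamma+o(1))L/n .
$$

*The error terms are uniform in $b$.*

*Proof.* Call a turn *near* if it lies within distance $2\rho$ of a turn of $b$. Let $\mathcal N$ consist of the patterns in $\mathcal D$ all of whose turns are near. Then $0\in\mathcal N$ and $|\mathcal N|\le L^C$.

**Exclusion of other patterns.** Let $b'\in\mathcal D\setminus\mathcal N$. If no turn of $b'$ is within $\rho$ of a turn of $b$, put $b''=0$. Otherwise $b'$ has one such turn, which we call $b''$, and a second turn that is not near. In that case the two centres of $b'$ differ by more than $\rho$, so its turns have disjoint supports.

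In both cases $\Lambda(b')-\Lambda(b'')=\Lambda(b'-b'')$, and every turn of $b'-b''$ is farther than $\rho$ from the turns of $b$. Lemmas 3(c) and 4(b) give $E_be^{\Lambda(b'-b'')}\le2$. By Markov's inequality,

$$
\Pr\{\Lambda(b')-\operatorname{pen}(b')\ge\Lambda(b'')-\operatorname{pen}(b'')-2\}\le2e^{2}e^{\operatorname{pen}(b'')-\operatorname{pen}(b')}.
$$

We sum this bound over $b'$, using $\sum_{\xi_2}(1+n|\xi_1-\xi_2|)^{-1}\le CL$. When $b''=0$, the term $\log(nV)$ in the penalty pays for the slope and the first centre. When $b''\ne0$, there are only $L^C$ choices of $b''$. The total is at most $L^Ce^{-u}$. Outside an event of this probability, $\hat b\in\mathcal N$.

**Comparison within $\mathcal N$.** Put $D(b')=N\mathcal K(b-b')$. By Bernstein's inequality and Lemma 3(a), outside another event of probability $L^Ce^{-u}$,

$$
|\Lambda(b)-\Lambda(b')-D(b')|\le C\big(\sqrt{uD(b')}+u\big)\qquad\text{for all }b'\in\mathcal N .
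$$

Comparing $\hat b$ with $b$ first gives $D(\hat b)=O(L)$. Since $\sqrt{uL}=o(L)$, it follows that

$$
D(\hat b)+\operatorname{pen}(\hat b)\le D(b')+\operatorname{pen}(b')+o(L)\qquad\text{for all }b'\in\mathcal N.\tag{5.3}
$$

Recall that $\log(nV)=(1+\sigma+o(1))L$. If $b=0$, then $\mathcal N=\{0\}$ and there is nothing more to prove.

**Case 1: $b$ has one turn, or two turns with $|\xi_1-\xi_2|\le20\rho$.** Here $\operatorname{pen}(b)=(1+\sigma+o(1))L$.

If $\hat b\neq0$, Equation (5.3) with $b'=b$ gives $D(\hat b)=o(L)$, and we take $b^\circ=b$. If $\hat b=0$, it gives $N\mathcal K(b)\le(1+\sigma+o(1))L$. We then take $b^\circ=0$, and Lemma 4(c) gives $\mathcal L(b)\le((1+\sigma)\lambda_*+o(1))L/n$.

**Case 2: $b=b^1+b^2$ with $|\xi_1-\xi_2|>20\rho$.** Here $b^j$ is the turn in coordinate $j$. Put $I_j=N\mathcal K(b^j)$. By Lemma 4(b), a turn within $2\rho$ of one $b^j$ has support disjoint from that of the other. There are three possibilities.

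(i) *The pattern $\hat b$ has a turn near each $b^j$.* Its centres then differ by at least $|\xi_1-\xi_2|/2$, so $\operatorname{pen}(\hat b)\ge\operatorname{pen}(b)-\log2$. Equation (5.3) gives $D(\hat b)=o(L)$, and we take $b^\circ=b$.

(ii) *The pattern $\hat b$ is nonzero and all its turns are near one $b^j$, say $b^1$.* Then

$$
D(\hat b)=I_2+N\mathcal K(b^1-\hat b),\qquad\operatorname{pen}(\hat b)\ge\operatorname{pen}(b^1).
$$

Taking $b'=b^1$ in (5.3) gives $N\mathcal K(b^1-\hat b)=o(L)$. Taking $b'=b$ gives $I_2\le L+o(L)$. With $b^\circ=b^1$, we obtain $\mathcal L(b-b^\circ)\le(\lambda_2+o(1))L/n$.

(iii) *The pattern $\hat b$ is zero.* Taking $b'=b^1,b^2,b$ in (5.3) gives

$$
\max(I_1,I_2)\le(1+\sigma+o(1))L,\qquad I_1+I_2\le(2+\sigma+o(1))L .
$$

Consequently

$$
\begin{aligned}
\lambda_1I_1+\lambda_2I_2&\le\min(\lambda_1,\lambda_2)(I_1+I_2)+|\lambda_1-\lambda_2|\max(I_1,I_2)\\
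&\le\{\lambda_1+\lambda_2+\sigma\max(\lambda_1,\lambda_2)+o(1)\}L .
\end{aligned}
$$

Take $b^\circ=0$ and apply Lemma 4(c) to each turn. ∎

### 5.4 The Upper Bound

*Proof of the upper bound in Theorem 1.* Condition on the first two blocks, and suppose that both conclusions of Lemma 5 hold. The third-block predictors and residuals then have law $P_{g-\tilde g}$.

By Lemma 3(b) and the Cauchy–Schwarz inequality, the exceptional event of Lemma 6 has probability at most

$$
\big(L^Ce^{-u}\exp(CL^{2/3})\big)^{1/2}=o(1/L)
$$

under this law.

By a Chernoff bound, with probability $1-O(n^{-2})$, each of the polynomially many strips of $\mathcal D$ contains at most $CL^5$ predictors. On this event $|\hat\Lambda-\Lambda|\le CL^5n^{-1/8}\le1$ throughout $\mathcal D$. The pattern $\hat b$ of Step 3 thus maximizes $\Lambda-\operatorname{pen}$ to within $2$, and Lemma 6 supplies $b^\circ$.

Let $g^\circ\in\mathcal G_n$ be obtained from $g$ by setting $\omega_j=0$ for each deleted turn. Lemmas 1 and 4(a) give $\|(g-g^\circ)-(b-b^\circ)\|^2\le C/n$. Therefore

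$$
\|\tilde g+\hat b-g^\circ\|\le\|\hat b-b^\circ\|+\|g-\tilde g-b\|+Cn^{-1/2}=o\big(\sqrt{L/n}\big).
$$

By (5.1), the same estimate holds for $\|\hat g-g^\circ\|$. Equation (4.1) now yields

$$
\mathcal L(g-\hat g)=\mathcal L(b-b^\circ)+o(L/n)\le(\Gamma+o(1))L/n
$$

on an event of probability $1-o(1/L)$.

It remains to bound the loss on the complement. Every pattern has squared norm at most $CL^2/n$. On the event of Lemma 5(a), Equation (5.1) therefore gives $\mathcal L(g-\hat g)\le CL^2/n$. The loss is always bounded. The complement thus contributes at most

$$
o(1/L)\cdot CL^2/n+O(n^{-2})=o(L/n)
$$

to the risk, uniformly in $g$. ∎

**Note:** If $\delta(g_1)$ and $\delta(g_2)$ both exceed $2L^2/n$, the proof applies with $b=0$ and gives risk $o(\log n/n)$. The leading term therefore comes entirely from Möbius parameters close to the unit circle.

## 6 Examples

### 6.1 Independent Errors

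Suppose that $f(\varphi)=f_1(\varphi_1)f_2(\varphi_2)$ and $\ell(\Delta)=\ell_1(\Delta_1)+\ell_2(\Delta_2)$. Then

$$
\lambda(v_1,v_2,s_0)=\frac{|v_1|W_1+|v_2|W_2}{|v_1|J_1+|v_2|J_2}.
$$

So $\lambda_*=\max(\lambda_1,\lambda_2)$, and $\Gamma$ equals its first term. With equal marginals, equal losses and a fixed slope interval, $\Gamma=3W/J$.

For von Mises errors with concentration $\kappa$, the divergence is $K(\Delta)=J(1-\cos\Delta)$, with $J=\kappa I_1(\kappa)/I_0(\kappa)$. Here $I_0,I_1$ are modified Bessel functions.

For wrapped Cauchy errors with concentration $\zeta\in(0,1)$, we have $K(\Delta)=2\sum_{k\ge1}\zeta^{2k}(1-\cos k\Delta)/k$. Hence $J=2\zeta^2/(1-\zeta^2)$. The ordinary Fisher information is $2\zeta^2/(1-\zeta^2)^2$, so using it would give the wrong constant.

The cosine loss $1-\cos\Delta$ has $W=1$. On a curved torus with radii $r<R$, the square of an angle used by Biswas and Banerjee (2025) evaluates to

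$$
A_T^{(0)}(\Delta)=\frac{|\Delta|\{|\Delta|+(r/R)\sin|\Delta|\}}{4\pi^2}.
$$

Its sum over the two coordinates satisfies (A3). The identities

$$
\int_0^\pi\frac{\Delta\sin\Delta}{1-\cos\Delta}\,d\Delta=2\pi\log2,\qquad\int_0^\pi\frac{\Delta^2}{1-\cos\Delta}\,d\Delta=4\pi\log2
$$

give $W=(2+r/R)\log2/(2\pi^2)$. For this loss, independent von Mises errors of concentration $\kappa$ and a fixed slope interval,

$$
\mathcal R_n\sim\frac{3(2+r/R)\log2}{2\pi^2}\,\frac{I_0(\kappa)}{\kappa I_1(\kappa)}\,\frac{\log n}{n}.
$$

### 6.2 Dependent Errors

Consider the von Mises cosine model

$$
f(\varphi)\propto\exp\{\kappa\cos\varphi_1+\kappa\cos\varphi_2+\kappa_3\cos(\varphi_1-\varphi_2)\},\qquad\kappa>0,\ \kappa_3\ge0 .
$$

Put $k_1=\kappa E\cos\epsilon_{11}$ and $k_3=\kappa_3E\cos(\epsilon_{11}-\epsilon_{12})$. Expanding the exponential in a Fourier series shows that $k_1>0$ and $k_3\ge0$. For the loss $\ell(\Delta)=2-\cos\Delta_1-\cos\Delta_2$, symmetry gives

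$$
K(\Delta)=k_1\ell(\Delta)+k_3\{1-\cos(\Delta_1-\Delta_2)\}.
$$

Thus $\lambda_1=\lambda_2=1/(k_1+k_3)$. Also $\lambda_*=1/k_1$, attained by the shape $(1,1,0)$. For a fixed slope interval,

$$
\Gamma=\max\left\{\frac{3}{k_1+k_3},\ \frac{2}{k_1}\right\}.
$$

The hardest links have separate strips when $k_3<k_1/2$, and coincident strips when $k_3>k_1/2$. Both regimes occur, since $k_1\le\kappa$ while $k_3$ varies from zero to infinity with $\kappa_3$.

### 6.3 Circular-Circular Regression

**Corollary 1.** *Consider $Y=a+B_\omega(t-\xi)+\epsilon$ on $\mathbb T$, with $a$, $\xi$ and $\omega\in[-1,1]$ unknown, under the one-dimensional versions of (A1)–(A3). The minimax risk is $(W/J+o(1))\log n/n$. It is attained by a randomized estimator that does not use the error density.*

*Proof.* Take $H_n=\{0\}$ and $y=-t$, and let $x$ be uniform and independent of everything else.

For the lower bound, apply any scalar estimator to each of two responses with independent, identically distributed errors. The resulting torus estimator has at most twice its worst-case risk, whereas Theorem 1 gives $\Gamma=2W/J$.

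For the upper bound, append a simulated $x$ and a second response consisting of independent von Mises noise. Use the first component of the estimator of Section 5, which is a function of $t$ alone. Theorem 1, with loss $\ell(\Delta_1)+\alpha(1-\cos\Delta_2)$, bounds its limiting constant by $W/J+C\alpha$. The estimator does not depend on $\alpha$, so we may let $\alpha\downarrow0$. ∎

## 7 Discussion and Conclusion

Under (A1)–(A4), no fitting method for the link (1.1) has worst-case risk asymptotically below $\Gamma\log n/n$, and a semi-parametric method reaches this value. The constant does not depend on the predictor density. It depends on the errors through their response to a full turn, which is why a fractional information replaces the usual one.

The result is asymptotic and concerns random predictors. The estimator searches large grids and is meant to establish attainability; we make no claim about its behaviour in small samples. We also do not determine the worst-case risk of the unpenalized estimator of Biswas and Banerjee, beyond the lower bound that applies to every estimator. Their full loss includes a nonnegative spherical term that is not a function of the angular difference alone. Adding that term preserves our lower bound, but its effect on the exact constant is not covered here.
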